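\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}

\begin{document}

\title{A Sample-Path Proof of the False Alarm Guarantee for Quickest Detection of Attacks with Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Cumulative Sum (GCUSUM) test is studied for a network of one-bit sensors whose pre-attack and post-attack models both contain unknown parameters. Zhang and Wang used large deviations to give a condition under which its expected false alarm period exceeds a prescribed value. We give a three-line deterministic proof. The likelihood of $n$ bits is at most $1$ under the attack model, while its maximum under the no-attack model is at least $2^{-n}$, because that model contains a fair coin. The resulting guarantee holds on every sample path, needs no secure time, and uses less than half of the original threshold. Next, we derive the two approximation theorems behind the distributed version of the test from the mean value theorem. A consensus error that was previously bounded by a constant is shown to tend to zero.
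\end{abstract}

\begin{IEEEkeywords}
False alarm period, generalized CUSUM, one-bit sensors, running consensus.
\end{IEEEkeywords}

\section{Introduction}

A sensor network that estimates a physical quantity can be misled by an adversary who shifts some of its measurements. Such a network should raise an alarm soon after an attack begins, and should run for a long time without an alarm otherwise. The Cumulative Sum (CUSUM) test serves this purpose when the distributions before and after the attack are known \cite{lorden,moustakides}. In an estimation system neither is known, since the first depends on the quantity being estimated and the second also depends on the injected data.

Zhang and Wang \cite{zw} treated this problem for one-bit sensors with the generalized CUSUM (GCUSUM) test, which maximizes both likelihoods over their parameters. Their main guarantee, \cite[Theorem 2]{zw}, is a sufficient condition for the expected false alarm period to be at least a given $\kappa$. In this paper, we prove a stronger statement without any probability estimate.

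\subsection{Summary of Results}

Consider $N$ sensors, an initial secure time $M$ and a threshold $h$. Theorem \ref{T_path} shows that the GCUSUM stopping time always satisfies
\[
T_G\ge \frac{h}{N\ln 2}-M.
\]
Both false alarm theorems of \cite{zw} follow by substitution, as recorded in Theorem \ref{T_main}. This is the main contribution, and it uses only the definition of the test. As a complement, Proposition \ref{P_log} shows that a standard concentration argument gives a threshold that is logarithmic in $\kappa$ and independent of $M$.

We also give short proofs of the remaining two theorems of \cite{zw}, which concern the distributed computation of the test statistic. Theorems \ref{T_alt} and \ref{T_cons} show that the errors considered there are all $O(1/M)$, even with one round of message passing per sample. No result of \cite{zw} is assumed in any proof.

\subsection{Related Work}

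The closest work is \cite{zw}, which contains the only earlier proof of these theorems that we know. The plan of bounding the statistic linearly in time and then solving for the stopping time is taken from there. In \cite{zw}, the linear bound is obtained one observation at a time. This requires computing the maximum likelihood estimate (MLE), keeping it in a bounded set by two large deviations estimates, and integrating the tail of $T_G$. Moreover, estimates for a fixed sample size are applied at the random time $T_G$ in \cite[Eq.~(47)]{zw}, which needs further justification. We bound the likelihood of the whole record instead, and none of these steps arises.

The inequality that we use is classical: it amounts to the fact that the entropy of a bit is at most $\ln 2$. Similar entropy bounds are known for the Jensen--Shannon divergence \cite{lin}, which is used to segment symbol sequences \cite{grosse}. Our observation is that this inequality alone proves the guarantee of \cite{zw}.

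For a single data stream with unknown means, false alarms of generalized likelihood ratio tests are controlled by concentration inequalities and time-varying thresholds in \cite{besson,huang}. Proposition \ref{P_log} borrows their device of replacing the maximized no-change likelihood by the true one. The running consensus algorithm is due to \cite{braca}.

Section \ref{S_model} sets up the model, and Section \ref{S_gcusum} proves the false alarm guarantee. Section \ref{S_dist} treats the distributed statistics. Thresholds are compared numerically in Section \ref{S_num}, and Section \ref{S_conc} concludes.

\section{Problem Statement and Background}
\label{S_model}

\subsection{Problem Statement}

We adopt the model of \cite{zw}. The set $\cN$ of $N$ sensors is partitioned into a possibly empty set $\cS$ of $N_\cS$ secure sensors and a set $\cA$ of $N_\cA$ insecure ones. At each instant, each sensor observes an unknown constant $\theta\in\mathbb{R}$ plus noise, and outputs $1$ if the result exceeds a fixed level $\tau$ and $0$ otherwise. The noise samples are independent and have a common invertible distribution function $F:\mathbb{R}\to(0,1)$. Thus, at signal level $\vartheta$, a bit $u$ has probability
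\begin{equation}
P(u\,|\,\vartheta)\triangleq q(\vartheta)^{1-u}\,[1-q(\vartheta)]^{u},
\qquad q(\vartheta)\triangleq F(\tau-\vartheta).
\end{equation}
For the true parameter, we write $q\triangleq q(\theta)$ and $p\triangleq 1-q$.

No attack occurs during the first $M$ instants, in which sensor $j$ outputs $\check u_j^{(1)},\dots,\check u_j^{(M)}$. Monitoring then begins, and the subsequent outputs are $u_j^{(1)},u_j^{(2)},\dots$. An attack at monitoring time $k$ changes the signal level of every $j\in\cA$ to $\theta+\mu_j$ from time $k$ onward. The shifts $\mu_j$ are unknown, except that $\mu_j\ge b$ for a given $b>0$.

\subsection{Quickest Detection}

A detector is a stopping time $T$, counted from the start of monitoring. Let $\bbP_0$ and $\bbE_\infty$ denote probability and expectation when there is never an attack. In Lorden's formulation \cite{lorden}, one seeks a small worst-case detection delay among the detectors that satisfy
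\begin{equation}\label{constraint}
\bbE_\infty\{T\}\ge\kappa
\end{equation}
for a given $\kappa>0$. Our concern is the choice of a threshold that ensures \eqref{constraint}.

\section{False Alarm Analysis of the Generalized CUSUM Test}
\label{S_gcusum}

\subsection{Generalized CUSUM Test}

By monitoring time $K$, the network has produced $(M+K)N$ bits. Their log-likelihood under an attack at time $k\le K$ is
\begin{equation}\label{f1}
f_1(\vartheta,\{\mu_j\})\triangleq
\sum_{m=1}^{M}\sum_{j\in\cN}\ln P\big(\check u_j^{(m)}\,\big|\,\vartheta\big)
+\sum_{i=1}^{K}\sum_{j\in\cN}\ln P\big(u_j^{(i)}\,\big|\,\vartheta+\mu_j^{(i)}\big),
\end{equation}
where $\mu_j^{(i)}=\mu_j$ if $j\in\cA$ and $i\ge k$, and $\mu_j^{(i)}=0$ otherwise. Their log-likelihood under no attack is $f_0(\vartheta)\triangleq f_1(\vartheta,\{0\})$. The GCUSUM statistic and stopping time are
\begin{align}
\Lambda_G^{(k,K)}&\triangleq\sup_{\vartheta,\{\mu_j\ge b\}}f_1(\vartheta,\{\mu_j\})-\sup_{\vartheta}f_0(\vartheta),\label{Lambda}\\
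T_G&\triangleq\min\Big\{K\ge1:\max_{1\le k\le K}\Lambda_G^{(k,K)}\ge h\Big\},
\end{align}
with $\min\emptyset=\infty$.

\subsection{Conditions to Meet the False Alarm Constraint}
\label{S_fa}

We first bound the stopping time for arbitrary data.

\begin{theorem}\label{T_path}
For all $M\ge0$, $N\ge1$ and $h$, and for every sequence of bits,
\begin{equation}\label{path}
T_G\ge\frac{h}{N\ln2}-M.
\end{equation}
In particular, \eqref{constraint} holds whenever $h\ge N(\kappa+M)\ln2$.
\end{theorem}

\begin{IEEEproof}
Since $f_1$ is the logarithm of a probability, $f_1\le0$. At $\vartheta_0=\tau-F^{-1}(1/2)$, every bit has probability $1/2$. Hence
\begin{equation}\label{key}
\Lambda_G^{(k,K)}\le-f_0(\vartheta_0)=(M+K)N\ln2,
\end{equation}
so the test can stop at time $K$ only if $(M+K)N\ln2\ge h$.
\end{IEEEproof}

To state the guarantee in its original form, we need the constants
\begin{equation}
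\epsilon^*\triangleq\tfrac12\min\{q,1-q\},\qquad
\upsilon_\theta^*\triangleq\min\Big\{D\big(\tfrac q2\,\big\|\,q\big),\,D\big(\tfrac{1+q}2\,\big\|\,q\big)\Big\}>0,
\end{equation}
where $D(x\|y)\triangleq x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ and $0\ln0\triangleq0$. The two divergences equal $(1-\frac q2)\ln\frac{2-q}{1-q}-\ln2$ and $\frac{1+q}2\ln\frac{1+q}{q}-\ln2$, which is how they are written in \cite{zw}.

\begin{theorem}[{contains \cite[Theorems 1 and 2]{zw}}]\label{T_main}
For all $M$ and $N$, we have $\bbP_0(\lim_{h\to\infty}T_G=\infty)=1$. If $MN>(\ln2)/\upsilon_\theta^*$ and
\begin{equation}\label{h_old}
h\ge N\left(\frac{\kappa}{1-2e^{-\upsilon_\theta^*MN}}+M\right)\ln\frac1{\epsilon^*},
\end{equation}
then $T_G\ge2\kappa+M$ on every sample path, and therefore $\bbE_\infty\{T_G\}\ge\kappa$.
\end{theorem}

\begin{IEEEproof}
For the first claim, let $h\to\infty$ in \eqref{path}. For the second, $0<1-2e^{-\upsilon_\theta^*MN}<1$ and $\epsilon^*\le1/4$, so \eqref{h_old} gives $h\ge2N(\kappa+M)\ln2$. Substitute this into \eqref{path}.
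\end{IEEEproof}

The proof of the main theorem is now complete. Three points deserve comment.

First, the secure time is motivated in \cite{zw} by the concern that an extreme MLE could make the statistic blow up. By \eqref{key}, this cannot happen. The MLE assigns a small probability to a symbol only when that symbol is rare in the record, so single terms of the log-likelihood can be large while their sum is controlled.

Second, invertibility of $F$ is not essential. Evaluating $f_0$ at the true $\theta$, where each bit has probability at least $2\epsilon^*$, gives \eqref{path} with $\ln\frac1{2\epsilon^*}$ in place of $\ln2$. Thus \eqref{h_old} implies $T_G\ge\kappa$ for any noise distribution with $0<q<1$.

Third, the constant in \eqref{key} is sharp. Let $\cS=\emptyset$, $K=M\ge1$ and $k=1$, with all secure-time bits equal to $0$ and all later bits equal to $1$. Taking $\mu_j=-2\vartheta$ and $\vartheta\to-\infty$ shows that $\sup f_1=0$, while $f_0$ is maximized at $\vartheta_0$.

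Since \eqref{constraint} concerns only the mean, it can also be met with a threshold that grows more slowly. The next result is not needed elsewhere in the paper. Define
\begin{equation}
\ell(s,n;t)\triangleq s\ln t+(n-s)\ln(1-t),
\end{equation}
and note that, for $n\ge1$, $0\le s\le n$ and $0<t<1$,
\begin{equation}\label{KL}
\ell(s,n;s/n)-\ell(s,n;t)=nD(s/n\,\|\,t)\ge0.
\end{equation}

\begin{proposition}\label{P_log}
For all $\theta$ and $M\ge0$, we have $\bbE_\infty\{T_G\}\ge\kappa$ whenever
\begin{equation}\label{h_log}
h\ge4\ln(2\kappa+1)+2(N_\cA+1)\ln3.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $k\le K$. For each $j\in\cA$, let $u_j^{(k)},\dots,u_j^{(K)}$ form a block, and put the remaining bits, if any, in one further block. For a block $B$ with sample mean $\bar u_B$, set $Z_B\triangleq|B|\,D(\bar u_B\|p)$. Maximizing $f_1$ separately on each block and using $\sup f_0\ge f_0(\theta)$, we get $\Lambda_G^{(k,K)}\le\sum_BZ_B$ from \eqref{KL}.

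The Chernoff--Hoeffding bound \cite[Theorem 1]{hoeffding} states that $\bbP_0(\bar u_B\ge x)\le e^{-|B|D(x\|p)}$ for $p\le x\le1$, with the same bound on $\bbP_0(\bar u_B\le x)$ for $0\le x\le p$. Since $D(\cdot\|p)$ is monotone on each side of $p$, it follows that $\bbP_0(Z_B>z)\le2e^{-z}$. Hence
\[
\bbE_\infty\{e^{Z_B/2}\}=1+\frac12\int_0^\infty e^{z/2}\,\bbP_0(Z_B>z)\,dz\le3.
\]
The blocks are independent, so Markov's inequality and \eqref{h_log} give
\[
\bbP_0\big(\Lambda_G^{(k,K)}\ge h\big)\le3^{N_\cA+1}e^{-h/2}\le(2\kappa+1)^{-2}.
\]
Let $n=\lfloor2\kappa\rfloor$. A union bound over the $n(n+1)/2$ pairs $k\le K\le n$ yields $\bbP_0(T_G\le n)\le1/2$. Therefore $\bbE_\infty\{T_G\}\ge(n+1)/2\ge\kappa$.
\end{IEEEproof}

\subsection{Approximate Maximum Likelihood Statistic}

The distributed test of \cite{zw} starts from a closed-form approximation to \eqref{Lambda}, which we now write in terms of frequencies. Let $M\ge1$, and define the counts
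\begin{equation}\label{counts}
\lambda_\cM\triangleq\sum_{j\in\cN}\sum_{m=1}^M\check u_j^{(m)},\qquad
\lambda_\cN\triangleq\sum_{j\in\cN}\sum_{i=1}^Ku_j^{(i)},\qquad
\lambda_\cS\triangleq\sum_{j\in\cS}\sum_{i=1}^Ku_j^{(i)}.
\end{equation}
There are $L\triangleq MN+KN_\cS$ bits that cannot be attacked. The frequencies of ones in the secure time, among these $L$ bits, and among all bits are respectively
\begin{equation}\label{freq}
r\triangleq\frac{\lambda_\cM}{MN},\qquad
a\triangleq\frac{\lambda_\cM+\lambda_\cS}{L},\qquad
c\triangleq\frac{\lambda_\cM+\lambda_\cN}{(M+K)N}.
\end{equation}
Also let $n_k\triangleq K-k+1$, $s_k\triangleq\sum_{j\in\cA}\sum_{i=1}^{k-1}u_j^{(i)}$ and $s_{jk}\triangleq\sum_{i=k}^Ku_j^{(i)}$.

Use $t=1-q(\vartheta)\in(0,1)$ as the parameter. The constraint $\mu_j\ge b$ says that the post-attack probability of a one lies in $[\beta(t),1)$, where $\beta(t)\triangleq1-F(F^{-1}(1-t)-b)$. As $\ell(s,n;\cdot)$ is concave with its maximum at $s/n$, the supremum of $f_1$ over $\{\mu_j\ge b\}$ equals $\ell(La,L;t)+g_k(t)$, where
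\begin{equation}\label{g}
g_k(t)\triangleq\ell\big(s_k,(k-1)N_\cA;t\big)
+\sum_{j\in\cA}\ell\big(s_{jk},n_k;\max\{s_{jk}/n_k,\beta(t)\}\big).
\end{equation}
The approximation of \cite{zw} sets $t=a$ instead of maximizing over $t$. For $0<a<1$, it gives
\begin{equation}\label{plug}
\widetilde\Lambda_G^{(k,K)}\triangleq\ell(La,L;a)+g_k(a)-\sup_\vartheta f_0(\vartheta)\le\Lambda_G^{(k,K)}.
\end{equation}
By this inequality, all the false alarm guarantees of Section \ref{S_fa} also apply to the approximate statistic.

\section{Approximation Errors in Consensus-based Detection}
\label{S_dist}

Throughout this section, the network and $K$ are fixed and $M\to\infty$. We work on the event $r\to p$, which has probability one by the strong law of large numbers. The $KN$ monitoring bits may be arbitrary, so the results hold with or without an attack. Since $0\le\lambda_\cS\le\lambda_\cN\le KN$, \eqref{freq} gives
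\begin{equation}\label{close}
a=r+O(1/M),\qquad c=r+O(1/M).
\end{equation}
Write $\Delta(s,n;x,y)\triangleq\ell(s,n;x)-\ell(s,n;y)$. Both theorems below rest on the following estimate.

\begin{lemma}\label{L_mvt}
If $x=r+O(1/M)$, $y=r+O(1/M)$, $n=O(M)$ and $s=nr+O(1)$, then $\Delta(s,n;x,y)=O(1/M)$.
\end{lemma}

\begin{IEEEproof}
For large $M$, we have $x,y\in(0,1)$. By the mean value theorem, for some $t$ between $x$ and $y$,
\[
\Delta(s,n;x,y)=(x-y)\,\frac{(s-nr)+n(r-t)}{t(1-t)}.
\]
Here $x-y=O(1/M)$, the numerator is $O(1)$, and the denominator tends to $p(1-p)>0$.
\end{IEEEproof}

\subsection{Equivalence of the Alternative Test Statistic}

By \eqref{KL}, $f_0$ is maximized at $t=c$. Hence $\widetilde\Lambda_G^{(k,K)}=\eta^{(1)}+\eta^{(2)}+\eta_k^{(3)}+\eta_k^{(4)}$, where
\begin{align*}
\eta^{(1)}&\triangleq\Delta(\lambda_\cM,MN;a,c),&
\eta_k^{(3)}&\triangleq\Delta\big(s_k,(k-1)N_\cA;a,c\big),\\
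\eta^{(2)}&\triangleq\Delta(\lambda_\cS,KN_\cS;a,c),&
\eta_k^{(4)}&\triangleq\sum_{j\in\cA}\Delta\big(s_{jk},n_k;\max\{s_{jk}/n_k,\beta(a)\},c\big).
\end{align*}
The two statistics compared in \cite{zw} are
\begin{equation}
H^{(G)}\triangleq\max_{1\le k\le K}\widetilde\Lambda_G^{(k,K)},\qquad
H^{(A)}\triangleq\eta^{(1)}+\eta^{(2)}+\max_{1\le k\le K}\eta_k^{(4)}.
\end{equation}
There, $H^{(G)}$ is identified with the exact statistic $\max_k\Lambda_G^{(k,K)}$. The second part of the next theorem justifies this identification.

\begin{theorem}[{contains \cite[Theorem 3]{zw}}]\label{T_alt}
Almost surely, $H^{(A)}-H^{(G)}=O(1/M)$ and $\max_k\Lambda_G^{(k,K)}-H^{(G)}\to0$.
\end{theorem}

\begin{IEEEproof}
We have $|H^{(A)}-H^{(G)}|\le\max_k|\eta_k^{(3)}|$. This is $O(1/M)$ by \eqref{close} and Lemma \ref{L_mvt}, because $s_k$ and $(k-1)N_\cA$ are bounded.

For the second claim, \eqref{KL}, \eqref{plug}, $L\ge M$ and Pinsker's inequality $D(a\|t)\ge2(a-t)^2$ give
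\[
0\le\Lambda_G^{(k,K)}-\widetilde\Lambda_G^{(k,K)}\le\sup_{0<t<1}\big\{g_k(t)-g_k(a)-2M(a-t)^2\big\}.
\]
As $k$ and the monitoring bits vary, $g_k$ ranges over a finite family of continuous nonpositive functions on $(0,1)$, and this family does not depend on $M$. Recall that $a\to p$. For $|t-a|>M^{-1/4}$, the expression in braces is at most $-g_k(a)-2\sqrt M$, which is eventually negative. For $|t-a|\le M^{-1/4}$, it is at most $g_k(t)-g_k(a)$, which tends to zero uniformly by continuity at $p$.
\end{IEEEproof}

\subsection{Local Estimators from Running Consensus}

Given a weight matrix $\bW$, a number $Q\ge1$ of message-passing rounds and inputs $\bgamma^{(l)}\in\{0,1\}^N$, running consensus computes
\begin{equation}\label{consensus}
\bGamma^{(0)}=\mathbf 0,\qquad \bGamma^{(l)}=\bW^Q\big(\bGamma^{(l-1)}+\bgamma^{(l)}\big).
\end{equation}
Sensor $j$ estimates the total $\lambda=\sum_{l=1}^{M+K}\mathbf 1^T\bgamma^{(l)}$ by $\hat\lambda_j\triangleq N\,\Gamma_j^{(M+K)}$, where $\mathbf 1$ is the vector of ones. The assumption on the weights is that of \cite{zw}.

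\begin{condition}\label{C_W}
We have $\bW\mathbf 1=\mathbf 1$ and $\mathbf 1^T\bW=\mathbf 1^T$, and the second largest singular value $\sigma_2(\bW)$ lies in $(0,1)$.
\end{condition}

\begin{lemma}[{\cite[Lemma 1]{zw}}]\label{L_cons}
Under Condition \ref{C_W}, $|\hat\lambda_j-\lambda|\le N^{3/2}\rho/(1-\rho)$, where $\rho\triangleq\sigma_2(\bW)^Q$.
\end{lemma}

\begin{IEEEproof}
A self-contained proof is given in Appendix \ref{A_cons}.
\end{IEEEproof}

\subsection{Distributed Computation of $\eta^{(1)}$ and $\eta^{(2)}$}

One copy of \eqref{consensus} is run for each count in \eqref{counts}, each with its own matrix satisfying Condition \ref{C_W}. A sensor feeds in its current bit if that bit belongs to the count, and zero otherwise. Sensor $j$ thus obtains $\hat\lambda_{\cM,j}$, $\hat\lambda_{\cN,j}$ and $\hat\lambda_{\cS,j}$. It substitutes them in \eqref{freq} to get $\hat a_j$ and $\hat c_j$, and forms
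\begin{equation}
\hat\eta_j^{(1)}\triangleq\Delta(\hat\lambda_{\cM,j},MN;\hat a_j,\hat c_j),\qquad
\hat\eta_j^{(2)}\triangleq\Delta(\hat\lambda_{\cS,j},KN_\cS;\hat a_j,\hat c_j).
\end{equation}
According to \cite[Theorem 4]{zw}, the error of $\hat\eta_j^{(2)}$ tends to zero, and the limiting error of $\hat\eta_j^{(1)}$ is at most a positive constant that vanishes as $Q\to\infty$. In fact, both limits are zero for every $Q$.

\begin{theorem}[{contains \cite[Theorem 4]{zw}}]\label{T_cons}
For every $Q\ge1$ and $j\in\cN$, each of $\eta^{(1)}$, $\eta^{(2)}$, $\hat\eta_j^{(1)}$ and $\hat\eta_j^{(2)}$ is almost surely $O(1/M)$. In particular,
\begin{equation}
\lim_{M\to\infty}\big|\hat\eta_j^{(1)}-\eta^{(1)}\big|=\lim_{M\to\infty}\big|\hat\eta_j^{(2)}-\eta^{(2)}\big|=0\quad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{L_cons}, each estimated count differs from the true one by $O(1)$, so \eqref{close} also holds for $\hat a_j$ and $\hat c_j$. For $\eta^{(1)}$ and $\hat\eta_j^{(1)}$, we have $n=MN$ and $s=\lambda_\cM+O(1)=nr+O(1)$. For $\eta^{(2)}$ and $\hat\eta_j^{(2)}$, both $n$ and $s$ are bounded. Lemma \ref{L_mvt} therefore applies in all four cases.
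\end{IEEEproof}

\section{Numerical Results}
\label{S_num}

We evaluate the three threshold formulas for the parameters used in \cite{zw}, namely $N=12$, $M=5000$ and $q=1/2$, with $\kappa=10^3$. The original condition \eqref{h_old} requires $h\approx9.98\times10^4$. Theorem \ref{T_path} requires $h\approx4.99\times10^4$, and then no alarm before time $\kappa$ is possible. By Proposition \ref{P_log}, $h=59$ suffices for \eqref{constraint}, whichever sensors are insecure. Both linear thresholds are thus very conservative here, and \eqref{h_log} is the better design rule.

\section{Conclusions}
\label{S_conc}

The false alarm guarantee of \cite{zw} follows from evaluating the no-attack likelihood at a single parameter value. It holds on every sample path, with no condition on the secure time or on the size of the network. We have also shown that, at any fixed monitoring time, the errors in the two approximation theorems of \cite{zw} decay as $O(1/M)$. As in \cite{zw}, the false alarm guarantee concerns the centralized test. The fully distributed detector proposed there involves further approximations, which we have not analyzed.

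\appendices

\section{Proof of Lemma \ref{L_cons}}
\label{A_cons}

By Condition \ref{C_W}, $\bW$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself. Its singular values are therefore $1$ together with those of its restriction to $\mathbf 1^\perp$. Since $\sigma_2(\bW)<1$, that restriction has norm $\sigma_2(\bW)$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, which commutes with $\bW$. From \eqref{consensus},
\[
\|\boldsymbol\Pi\bGamma^{(l)}\|_2\le\rho\big(\|\boldsymbol\Pi\bGamma^{(l-1)}\|_2+\sqrt N\big),
\]
so $\|\boldsymbol\Pi\bGamma^{(l)}\|_2\le\sqrt N\rho/(1-\rho)$ by induction. Finally, $\mathbf 1^T\bW=\mathbf 1^T$ gives $\mathbf 1^T\bGamma^{(M+K)}=\lambda$. Hence $\hat\lambda_j-\lambda$ is $N$ times the $j$-th entry of $\boldsymbol\Pi\bGamma^{(M+K)}$, and the bound follows.

\end{document}
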